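# Can a Guide Image Destabilize Hyperspectral Fusion? Sharp Bounds for Plug-and-Play with Changing Kernel Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyDeFuse merges a hyperspectral (HS) and a multispectral (MS) image by alternating a gradient step with a cascade of two kernel denoisers. It converges when the guide image that defines the denoisers is frozen. We ask how large the iterates can become when the guide is arbitrary and may change at every iteration. We prove that they stay bounded, with a bound independent of the guides. The only property required is that the denoiser be doubly stochastic in each band. We then determine the worst-case amplification of the data after $k$ iterations on $N$ pixels. It is bounded by a constant if the MS sensor sees the whole spectral subspace. Otherwise, for standard blurs and a forward model with rational entries, it is of order $\min\{\sqrt{k},e^{\Theta(N)}\}$. The lower bound is attained with a frozen guide equal to the ground truth. Thus freezing is not needed to prevent blow-up, and contractivity does not prevent a large loss of PSNR.

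## 1 Introduction

A kernel denoiser replaces each pixel by a weighted average of nearby pixels, with weights computed from a guide image. In a Plug-and-Play (PnP) algorithm, the current iterate is a natural guide. The usual practice is to update the guide a few times and then freeze it, because the convergence theory needs a fixed linear denoiser.

### 1.1 Literature review

The symmetric kernel denoiser used here is due to Sreehari et al. [2]. Convergence of PnP with frozen weights is established in [2–5], and the need to freeze is listed as a limitation in [3]. Kumar, Unni and Chaudhury [1] prove linear convergence of HyDeFuse, whose denoiser CasKD is a cascade of two kernel denoisers. The recent work [6] predicts symmetric stochastic weights with a neural network, and its guarantees also start once the weights are frozen. The analysis in [7] allows adaptive denoisers, but relies on a continuation scheme for the algorithm parameters.

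The closest mathematical results come from other areas. Stewart [8] and Todd [9] showed that weighted least-squares solutions are bounded uniformly over all positive diagonal weights. Aharoni, Duchet and Wajnryb [10] and Meshulam [11] showed that successive projections onto finitely many hyperplanes or affine subspaces stay bounded in any order. See [12] for recent work on relaxed projections. Our upper bound is a quantitative result of this type.

### 1.2 Motivation

HyDeFuse is motivated in [1] by two failures of deep denoisers: the iterates diverge, and the PSNR collapses after an initial rise. The contraction theorem excludes the first failure for a frozen guide. However, the contraction factor $\mu$ depends on the guide, and the resulting bound on the iterates is proportional to $1/(1-\mu)$.

If the guide follows the iterates, growing contrast makes the Gaussian weights decay, which can push $\mu$ towards $1$ and permit further growth. We ask whether this feedback can cause divergence, and more generally how much harm any choice of guides can do.

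### 1.3 Contribution

1. **Boundedness without freezing.** We construct one convex Lyapunov function for all bandwise doubly stochastic denoisers (Theorem 1). We do not assume symmetry, positive semidefiniteness, irreducibility, or any regularity in how the weights are chosen.

2. **Worst-case gain.** We prove a lower bound that matches up to constants, including the constant in the exponent (Theorem 2). We also show that, without blur, the bandwise stage of CasKD can raise the gain from $O(\sqrt N)$ to $e^{\Theta(N)}$.

3. **An explicit example.** For the image size, blur, decimation and patch size of the Pavia experiment in [1], we give a guide whose gain exceeds $10^{55}$ at small bandwidths (Proposition 4).

### 1.4 Organization

Section 2 describes the model. The main results are in Section 3, and the example is in Section 4. Propositions and lemmas are proved in the Appendix.

## 2 Background

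### 2.1 Forward Model

Pixels form a periodic $n\times n$ grid, where $n$ is a multiple of the decimation factor $q\ge2$. We put $N=n^2$. The unknown is $X\in\mathbb H=\mathbb R^{N\times L_s}$, whose columns are the bands. As in [1], the loss is

$$\ell(X)=\tfrac12\|AXE-Y_h\|^2+\tfrac\lambda2\|XER-Y_m\|^2 .$$

Here $\lambda>0$, $EE^\top=I$, $ER\in\mathbb R^{L_s\times L_m}$, and images carry the Frobenius norm. The operator $A$ blurs and decimates:

$$(Ax)(m)=\sum_{t\in B}b(t)\,x(qm+t),$$

where $B\subset\mathbb Z^2$ is finite and the taps $b(t)$ are positive with sum $1$.

Up to an additive constant, $\ell(X)=\frac12\|\mathcal MX-y\|^2$, where

$$\mathcal MX=(AX,\ \sqrt\lambda\,XER),\qquad y=(Y_hE^\top,\ \sqrt\lambda\,Y_m).$$

We have $\|\mathcal M\|^2\le\beta:=\sigma_{\max}(A)^2+\lambda\,\sigma_{\max}(ER)^2$. The number $\beta$ does not depend on $n$, since the norm of the nonnegative convolution $AA^\top$ is the sum of its taps. We fix a step size $\gamma$ with $s:=\gamma\beta\in(0,2)$ and write

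$$\mathcal S(X)=X-\gamma\mathcal M^*(\mathcal MX-y),\qquad \mathcal G=I-\gamma\mathcal M^*\mathcal M .$$

Expanding the square gives

$$\|\mathcal GX\|^2\le\|X\|^2-\gamma(2-s)\|\mathcal MX\|^2. \tag{1}$$

### 2.2 Kernel Denoiser

Let $h(t)=\prod_{a=1}^2(1-|t_a|/(r+1))_+$ be the hat window of radius $r$, and let $\phi_\sigma(p)=\exp(-\|p\|^2/2\sigma^2)$. CasKD is the composition $\mathcal V\circ\mathcal W$ of two denoisers.

- The denoiser $\mathcal W$ applies one matrix to all bands. Its kernel is $K_{ij}=h(i-j)\sum_c\phi_{\sigma_1}(p_i-\mu_c)\phi_{\sigma_1}(p_j-\mu_c)$, where the $p_i$ are multiband patches of the guide and the $\mu_c$ are cluster centroids.
- The denoiser $\mathcal V$ applies a separate matrix to each band. Its kernel is $K_{ij}=h(i-j)\phi_{\sigma_2}(p_i-p_j)$, with patches from the corresponding band of the guide.

In both cases, put $d_i=\sum_jK_{ij}$ and $\nu=\max_i\sum_jK_{ij}/\sqrt{d_id_j}\ge1$. The off-diagonal weights are

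$$W_{ij}=\frac{K_{ij}}{\nu\sqrt{d_id_j}}, \tag{2}$$

and the diagonal makes each row sum to $1$. These matrices are symmetric, stochastic and positive semidefinite [1, 2]. For a frozen guide and $r\geq1$, the map $\mathcal V\circ\mathcal W\circ\mathcal S$ is a contraction [1, Theorem 1].

### 2.3 Definitions and Notations

We call a linear operator on $\mathbb H$ *admissible* if it acts on each band by a doubly stochastic matrix. CasKD is admissible for every guide. We study

$$X_{k+1}=\mathcal D_k\big(\mathcal S(X_k)\big), \tag{3}$$

where the admissible operators $\mathcal D_k$ may depend on the data and the iterates in any way. The *worst-case gain* is

$$\Gamma(N,k)=\sup\ \max_{j\le k}\frac{\|X_j\|}{\|y\|},$$

where $X_0=0$ and the supremum is over all $y\ne0$ and all admissible sequences.

A vector $\xi\in\mathbb R^{L_s}$ is *blind* if $\xi^\top ER=0$. The model is *rational* if the taps and the entries of $ER$ are rational, as they are in floating-point arithmetic. We write $P_F$ for the orthogonal projection onto a subspace $F$. Positive constants $c,C$ may depend on $b,q,ER,\lambda,\gamma$ and $r$, but not on $N$ or $k$.

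## 3 Stability Analysis

### 3.1 A Common Lyapunov Function

We normalize the forward operator as $M=\mathcal M/\sqrt\beta$, so that $\|M\|\le1$. Only the following properties of the gradient step are needed.

**Proposition 1.** *Let $\eta^2=s(2-s)/4$ and $\varepsilon^2=4\gamma\|y\|^2/(2-s)$. Then $X'=\mathcal S(X)$ satisfies*

$$X'-X\perp\ker M,\qquad \|X'\|^2+\eta^2\|MX'\|^2\le\|X\|^2+\varepsilon^2. \tag{4}$$

Thus the norm can increase only near $\ker M$, and the gradient step does not move along $\ker M$. The difficulty is that a denoiser can transfer each small increase into $\ker M$, where it is no longer damped.

By Birkhoff's theorem, every doubly stochastic matrix is a convex combination of permutation matrices [13]. Hence every admissible operator is a convex combination of elements of the finite group $\mathbb G$ that permutes the pixels of each band separately. We therefore keep track of all permuted copies of $\ker M$ and their intersections.

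A *chain* is a sequence of subspaces $\mathbb H=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_m$, together with elements $\Pi_j\in\mathbb G$ such that $F_j=F_{j-1}\cap\ker(M\Pi_j)$. Its *weight* is

$$\prod_{j=1}^m\frac{3}{\eta\theta_j},\qquad \theta_j=\min\big\{\|M\Pi_jv\|:\ v\in F_{j-1}\cap F_j^\perp,\ \|v\|=1\big\}\in(0,1].$$

There are finitely many chains. For each subspace $F$ that ends a chain, let $t_F$ be the largest weight of such a chain. In particular, $t_{\mathbb H}=1$. Define

$$\Phi(X)=\max_F\big(\|P_FX\|^2+\varepsilon^2t_F^2\big),\qquad t_*=\max_Ft_F .$$

The function $\Phi$ is convex, and

$$\|X\|^2+\varepsilon^2\le\Phi(X)\le\|X\|^2+\varepsilon^2t_*^2. \tag{5}$$

**Lemma 1.** *Let $\Phi$ be defined using any $\eta\in(0,1]$ and $\varepsilon\ge0$. Then $\Phi(\mathcal DX)\le\Phi(X)$ for every admissible $\mathcal D$, and $\Phi(X')\le\Phi(X)$ for every pair satisfying (4).*

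A single $\theta_j$ can be exponentially small in $N$, and a chain can have order $N$ steps. Estimating each factor separately would give only $t_*\le e^{CN^2}$. The whole product, however, is controlled by one determinant.

**Proposition 2.** *Suppose the taps and the entries of $ER$ lie in $Q^{-1}\mathbb Z$ for a positive integer $Q$. Put $\tau=\min\{1,\sqrt\lambda\}/(Q\sqrt\beta)$. Then $t_*\le\big(3/(\eta\tau)\big)^{NL_s}$.*

### 3.2 Bounded Iterates

**Theorem 1.** *For every admissible sequence, every $X_0$ and every $k$, the iterates (3) satisfy*

$$\|X_k\|^2\le\|X_0\|^2+\frac{4\gamma}{2-\gamma\beta}\,\min\{k,\ t_*^2\}\,\|y\|^2 .$$

*The finite constant $t_*$ depends only on the forward model, the image size and $\gamma$. For a rational model,*

$$\Gamma(N,k)\le C\min\{\sqrt k,\ e^{CN}\}.$$

*Proof.* Admissible operators are nonexpansive, so (4) gives $\|X_k\|^2\le\|X_0\|^2+k\varepsilon^2$. By Proposition 1 and Lemma 1, $\Phi(X_k)$ is nonincreasing. Hence (5) gives

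$$\|X_k\|^2\le\Phi(X_0)\le\|X_0\|^2+\varepsilon^2t_*^2 .$$

The last assertion follows from Proposition 2. ∎

This applies to denoisers that are guided by their own input.

**Corollary 1.** *Let $\mathcal D(X)=\mathcal D_X(X)$, where $\mathcal D_X$ is admissible for each $X$. Then every orbit of $\mathcal D\circ\mathcal S$ is bounded. If $\mathcal D$ is continuous, then $\mathcal D\circ\mathcal S$ has a fixed point of norm at most $\varepsilon t_*$.*

*Proof.* Each orbit has the form (3). The set $\{X:\Phi(X)\le\Phi(0)\}$ is nonempty, compact, convex and invariant, so Brouwer's theorem applies. The norm bound follows from (5). ∎

Boundedness holds for CasKD even if the clustering is recomputed at every iteration. Continuity holds, for example, when the centroids are fixed and the patches come from the input.

### 3.3 Worst-Case Gain

We first record two cases in which the gain is much smaller than the bound in Theorem 1.

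**Proposition 3.** *(i) If $\operatorname{rank}(ER)=L_s$, then $\Gamma(N,k)\le C$.*

*(ii) Suppose there is no blur, that is, $B=\{0\}$. If each $\mathcal D_k$ applies the same matrix to all bands and $X_0=0$, then $\|X_k\|\le C\sqrt N\,\|y\|$.*

For the lower bound, we use the guide to tie pixels together. Partition the pixels of each band into *classes* of diameter at most $r$ in the maximum norm. Let $U\subset\mathbb H$ be the space of images that are constant on every class. The next lemma converts ill-conditioning of $\mathcal M$ on $U$ into growth of the iterates.

**Lemma 2.** *Let $\psi(X)$ denote a fixed entry of $X$. Suppose that $X^*\in U$ and $T\ge1$ satisfy*

$$|\psi(X^*)|=T,\qquad \|X^*\|\le C_0T,\qquad \|\mathcal MX^*\|\le C_0,$$

$$|\psi(X)|\le C_0T\,\|\mathcal MX\|\qquad(X\in U). \tag{6}$$

*Then there is a guide with values in $[0,1]$ and at most $C$ distinct pixel vectors that has the following property. Form CasKD with $1\times1$ patches, using those vectors as centroids. If $k\ge CT^2$ and $\sigma_1,\sigma_2\le c/\sqrt{\log k}$, then HyDeFuse with $X_0=0$ and $y=\mathcal MX^*$ satisfies*

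$$\max_{j\le k}\|X_j\|\ge T/4 .$$

*Here $c$ and $C$ may also depend on $C_0$.*

**Theorem 2.** *Assume one of the following.*

*(a) $\operatorname{rank}(ER)<L_s$, and the taps in some coset $\Omega$ of $q\mathbb Z^2$ have total mass $\alpha\in(0,1/2)$.*

*(b) There is no blur, $3\le L_m\le L_s-2$, and any $L_m$ rows of $ER$ are linearly independent.*

*Then, for all sufficiently large $N$ and $k$,*

$$\Gamma(N,k)\ge c\min\{\sqrt k,\ e^{cN}\}.$$

*This gain is attained by CasKD with a frozen guide. The window radius and the number of clusters are bounded independently of $N$ and $k$.*

The condition on the taps in (a) holds whenever $B$ meets at least three cosets, for example when $B$ contains a $2\times2$ square.

*Proof.* In each case we construct $J$ stages, each of which multiplies a value by a number of modulus $\kappa>1$. We verify the hypotheses of Lemma 2 with $T=\kappa^J$.

**Case (a).** Put $\kappa=(1-\alpha)/\alpha$, $B_0=B\cap\Omega$ and $B_1=B\setminus\Omega$. We first find a finitely supported image $z$ on $\mathbb Z^2$ such that

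$$Az=0,\qquad z=1\ \text{on }B_1,\qquad z=-\kappa\ \text{on }B_0. \tag{7}$$

For a function $f$ on the coarse grid, define

$$(I_0f)(i)=f(\lfloor i/q\rfloor)\,1_\Omega(i),\qquad (I_1f)(i)=f(\lfloor i/q\rfloor)\,1_{\Omega^c}(i).$$

The operators $H_0=AI_0$ and $H_1=AI_1$ are finite convolutions, with tap sums $\alpha$ and $1-\alpha$. They commute, so

$$z=\alpha^{-1}(I_1H_0f-I_0H_1f)$$

satisfies $Az=0$. Taking $f$ to be the indicator of a large centered square gives (7).

Choose a multiple $w$ of $q$ so that $z$ is supported in a square of side $w$. Let $a_0,\dots,a_J\in w\mathbb Z^2$ follow a snake path through a $\lfloor n/w\rfloor\times\lfloor n/w\rfloor$ array. In every band, use the classes

$$\begin{aligned}
\mathcal C_0&=(a_0+B)\cup(a_1+B_1),\\
\mathcal C_j&=(a_j+B_0)\cup(a_{j+1}+B_1)\qquad(1\le j<J),\\
\mathcal C_J&=a_J+B_0 .
\end{aligned}$$

All other classes are singletons, and we take $r=2w$. For a unit blind vector $\xi$, put $X^*=x^*\xi^\top$, where

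$$x^*=1_{a_0+B}+\sum_{j=1}^J(-\kappa)^{j-1}z(\,\cdot-a_j).$$

Then $x^*=(-\kappa)^j$ on $\mathcal C_j$. Thus $X^*\in U$ and $\|X^*\|\le C\kappa^J$. Moreover, $\mathcal MX^*=((A1_{a_0+B})\xi^\top,0)$ has norm at most $C$.

Let $\psi$ read a pixel of $\mathcal C_J$ in a band where $\xi$ is nonzero. Rescale $X^*$ by a constant so that $|\psi(X^*)|=\kappa^J$.

For $X\in U$, let $v_j$ be its value on $\mathcal C_j$ in that band. The HS measurements centered at $a_0$ and at $a_j$, $j\ge1$, are $v_0$ and $(1-\alpha)v_{j-1}+\alpha v_j$. Hence

$$|v_0|\le\|\mathcal MX\|,\qquad |v_j|\le\kappa|v_{j-1}|+\alpha^{-1}\|\mathcal MX\|,$$

which gives (6).

**Case (b).** Let $S=\{1,\dots,L_m,L_m+1\}$ and $S'=\{1,\dots,L_m,L_m+2\}$. The blind vectors supported in $S$ form a line, spanned by a vector $\xi$ with support exactly $S$. Define $\xi'$ in the same way for $S'$.

The ratios $\xi_i'/\xi_i$, $i\le L_m$, are distinct. Otherwise a combination of $\xi$ and $\xi'$ would be a nonzero blind vector with at most $L_m$ nonzero entries. Since $L_m\ge3$, two of these ratios have different moduli. After relabeling and scaling, we may assume that

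$$\xi_1=1,\qquad \xi_2'=\xi_2,\qquad \kappa:=|\xi_1'|>1 .$$

Let $a_0,\dots,a_J$ be a snake path through the sampled pixels. The pixels $u_j=a_j+(1,0)$ and $u_j'=a_j+(0,1)$, $1\le j\le J$, are not sampled. Form classes by making the following ties:

- $u_j$ with $a_j$ in the bands outside $S$;
- $u_j'$ with $a_j$ in the bands outside $S'$;
- $u_j$ with $u_j'$ in band $2$;
- $a_0$ with $u_1$, and $u_j'$ with $u_{j+1}$ for $j<J$, in band $1$.

We may take $r=2q$. Let $X^*$ have row $(1,0,\dots,0)$ at $a_0$, rows $(\xi_1')^{j-1}\xi$ and $(\xi_1')^{j-1}\xi'$ at $u_j$ and $u_j'$, and zero rows elsewhere. Then $X^*\in U$, $\|X^*\|\le C\kappa^J$, and only the row at $a_0$ contributes to $\mathcal MX^*$. For $\psi(X)=X(u_J')_1$, we have $|\psi(X^*)|=\kappa^J$.

Now let $X\in U$ with $\|\mathcal MX\|\le1$. The rows $X(a_j)$ have norm at most $1$. Thus $X(u_j)$ has bounded entries outside $S$ and a bounded MS measurement, so $X(u_j)=X(u_j)_1\,\xi+O(1)$.

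The same argument at $u_j'$, together with the tie in band $2$, gives $X(u_j')=X(u_j)_1\,\xi'+O(1)$. The ties in band $1$ now give $|X(u_1)_1|\le1$ and

$$X(u_{j+1})_1=\xi_1'X(u_j)_1+O(1).$$

Hence $|\psi(X)|\le C\kappa^J$, and (6) follows by homogeneity.

**Choice of $J$.** Both constructions allow every $1\le J\le cN$, with $C_0$ independent of $J$. Take the largest such $J$ with $C\kappa^{2J}\le k$ and apply Lemma 2. Since $0<\|y\|\le C_0$, the gain is at least $c\kappa^J$, which proves the theorem. ∎

### 3.4 Discussion

**The rank of $ER$.** For a rational model whose blur is as in (a), the results give a dichotomy. The gain is $O(1)$ if $ER$ has rank $L_s$, and of order $\min\{\sqrt k,e^{\Theta(N)}\}$ otherwise. The Pavia and Paris experiments in [1] have $L_s>L_m$ and belong to the second case. The contraction factors tabulated there are for Chikusei, where $L_s<L_m$ and full rank is possible.

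Proposition 3(ii) and Theorem 2(b) isolate the effect of the cascade. Without blur, $\mathcal W$ alone has gain $O(\sqrt N)$, whereas $\mathcal V\circ\mathcal W$ can have exponential gain.

**PSNR.** Take the guide $X^\circ$ in Theorem 2 as the ground truth, and add white noise of variance $\varsigma^2$ to both observations. With the guide frozen, $X_j=\mathcal R_jy$ for a linear map $\mathcal R_j$. The variance of $X_j$ is at least $\min\{1,\lambda\}\varsigma^2\|\mathcal R_j\|^2$. Therefore

$$\max_{j\le k}\ \mathbb E\|X_j-X^\circ\|^2\ge c\,\varsigma^2\min\{k,e^{cN}\}.$$

The initial squared error is at most $NL_s$. The mean squared error can thus grow by a factor exponential in $N$, although the guide is perfect and the iteration is a contraction.

**The assumptions on the denoiser.** Nonexpansiveness alone gives no uniform bound. Take unit vectors $z\in\ker\mathcal M$ and $v\perp\ker\mathcal M$, and let $y=\mathcal Mv$. If the denoiser is the orthogonal projection onto the line through $z\cos t+v\sin t$, the iterates converge to a point of norm $1/\sin t$. This is unbounded as $t\downarrow0$.

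Row stochasticity alone permits divergence. Consider a blind component with zero data, where $A$ averages disjoint $2\times2$ blocks. Give two blocks the values $(1,-1,-1,-1)$ and $(-1,1,1,1)$, and set all other pixels to zero. Let the denoiser copy the first pixel of each block to the last three pixels of the other. Every iteration then multiplies the image by $1+\gamma/8$.

**Other PnP algorithms.** Lemma 1 applies to any data step satisfying (4). For $P=\operatorname{prox}_{\rho\ell}(X)$, we have $X=P+\rho\mathcal M^*(\mathcal MP-y)$, so

$$\|P\|^2+\rho\|\mathcal MP\|^2\le\|X\|^2+\rho\|y\|^2 .$$

The reflection $X'=2P-X$ satisfies

$$\|X\|^2-\|X'\|^2\ge2\rho\big(\|\mathcal MP\|^2-\|y\|^2\big),\qquad \|\mathcal MX'\|\le(1+\rho\beta)\big(\|\mathcal MP\|+\|y\|\big).$$

Both steps therefore satisfy (4) for suitable $\eta$ and $\varepsilon$. Since $\Phi$ is convex, the iterations

$$X_{k+1}=\mathcal D_k\operatorname{prox}_{\rho\ell}(X_k)\quad\text{and}\quad X_{k+1}=(1-\omega)X_k+\omega\,\mathcal D_k(2\operatorname{prox}_{\rho\ell}-I)(X_k)$$

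are bounded for $0<\omega\le1$. The proof of Lemma 1 does not use the form of $\mathcal M$. Thus, for real images and fixed $\rho$, the two algorithms of [6] remain bounded even if their weights are never frozen.

## 4 An Explicit Example

Theorem 2 uses $1\times1$ patches and a window adapted to the blur. The same mechanism occurs with the geometry of the Pavia experiment in [1]. We take $n=200$, $q=4$, $L_s=10$, $L_m=4$, patches of size $7\times7$, and $r=5$. The blur is the separable Starck–Murtagh filter with taps $(1,4,6,4,1)/16$.

Number the image columns $-3,\dots,196$. In every band, the guide equals $g_i$ on column $i$, where $g_{-3}=0$ and, for $-3\le i\le195$,

$$g_{i+1}-g_i=\begin{cases}0,& i\in\{3\}\cup\{1,5,9,\dots,193\},\\ 1,&\text{otherwise.}\end{cases}$$

This is a ramp with short pauses. We allow any centroids for which patches from different columns within a window have different distances to their nearest centroid. This holds for generic centroids, whatever their number.

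**Proposition 4.** *For any $E$, $R$, $\lambda$ and $\gamma$ as in Section 2, there are data $y\ne0$ and bandwidths $\sigma_1,\sigma_2>0$ such that the fixed point $\widehat X$ of HyDeFuse with this guide satisfies*

$$\|\widehat X\|\ge15^{47}\,\|y\|>10^{55}\,\|y\|.$$

The guide divides the image into vertical strips of width $4$. A typical HS pixel sees one strip with weight $15/16$ and the next with weight $1/16$. Fitting the data then multiplies an error by $-15$ from each strip to the next.

The proposition concerns the limit of the iteration at very small bandwidths. It does not contradict the experiments in [1], which use moderate bandwidths and 100 iterations.

## 5 Conclusion

No sequence of guides can make the HyDeFuse iterates unbounded. Within that guarantee, a single frozen guide can amplify the data by a factor of order $\sqrt k$, for $k$ up to an exponential in the number of pixels. For standard blurs, this happens exactly when the MS sensor misses a direction of the spectral subspace.

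These are worst-case statements, and they do not describe typical guides. For the self-guided algorithm, we proved boundedness and, under continuity, existence of a fixed point, but not convergence. We have also not determined the best constant in the exponent.

## 6 Appendix

### 6.1 Proof of Proposition 1

The difference $X'-X$ lies in the range of $\mathcal M^*$, which is orthogonal to $\ker M$. Put $e=\mathcal MX-y$. Then

$$\begin{aligned}
\|X'\|^2&\le\|X\|^2-\gamma(2-s)\|e\|^2-2\gamma\langle e,y\rangle\\
&\le\|X\|^2-\frac{\gamma(2-s)}2\|e\|^2+\frac{2\gamma}{2-s}\|y\|^2 .
\end{aligned}$$

The new residual $(I-\gamma\mathcal M\mathcal M^*)e$ has norm at most $\|e\|$. Hence

$$\eta^2\|MX'\|^2=\frac{\gamma(2-s)}4\|\mathcal MX'\|^2\le\frac{\gamma(2-s)}2\big(\|e\|^2+\|y\|^2\big).$$

Add the two inequalities and use $(2-s)/2\le2/(2-s)$. ∎

### 6.2 Proof of Lemma 1

An element $\Pi\in\mathbb G$ maps a chain $(F_j,\Pi_j)$ to the chain $(\Pi F_j,\Pi_j\Pi^{-1})$, which has the same weight. Thus $\Phi(\Pi X)=\Phi(X)$. Convexity and Birkhoff's theorem give the first assertion.

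For the second, let $F$ attain the maximum in $\Phi(X')$. If $F\subset\ker M$, then $P_FX=P_FX'$ by (4), and so $\Phi(X)\ge\Phi(X')$.

Otherwise, put $F'=F\cap\ker M$. Let $\theta$ be the minimum of $\|Mv\|$ over unit vectors $v\in F\cap F'^\perp$. Extending a chain of largest weight ending at $F$ shows that $t_{F'}\ge3t_F/(\eta\theta)$.

Put $u=P_FX'$ and $v=u-P_{F'}u$. In the maximum defining $\Phi(X')$, the term for $F$ is at least the terms for $\mathbb H$ and $F'$. These two comparisons give

$$\|X'-u\|\le\varepsilon t_F,\qquad \|v\|^2\ge\varepsilon^2(t_{F'}^2-t_F^2)\ge\Big(\frac{2\varepsilon t_F}{\eta\theta}\Big)^2 .$$

Since $Mu=Mv$ and $\|M\|\le1$,

$$\|MX'\|\ge\theta\|v\|-\|X'-u\|\ge\varepsilon t_F/\eta .$$

Using (5) and then (4), we conclude that

$$\Phi(X)\ge\|X\|^2+\varepsilon^2\ge\|X'\|^2+\eta^2\|MX'\|^2\ge\|u\|^2+\varepsilon^2t_F^2=\Phi(X').\qquad∎$$

### 6.3 Proof of Proposition 2

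Every row of every matrix $M\Pi$ is an integer vector multiplied by a scalar that is at least $\tau$. In particular, $\tau\le1$. The Gram determinant of independent integer vectors is a positive integer. Thus any $p$ independent rows of these matrices span a parallelepiped of volume at least $\tau^p$.

Fix a chain and put $G_j=F_{j-1}\cap F_j^\perp$. The map $M\Pi_j$ is injective on $G_j$. We can therefore select $\dim G_j$ of its rows whose restrictions to $G_j$ form an invertible matrix $N_j$, written in an orthonormal basis. All singular values of $N_j$ are at most $1$, so

$$\theta_j\ge\sigma_{\min}(N_j)\ge|\det N_j| .$$

The rows selected at step $j$ vanish on $F_j$. Hence all the selected rows together form a block triangular matrix on $F_m^\perp=G_1\oplus\dots\oplus G_m$, with diagonal blocks $N_j$. Their volume is $\prod_j|\det N_j|$.

It follows that $\prod_j\theta_j\ge\tau^{NL_s}$. Since $m\le NL_s$, the weight of the chain is at most $(3/(\eta\tau))^{NL_s}$. ∎

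### 6.4 Proof of Proposition 3

(i) The spectrum of $\mathcal M^*\mathcal M$ lies in $[\lambda_0,\beta]$, where $\lambda_0>0$ is the least eigenvalue of $\lambda(ER)(ER)^\top$. Thus $\|\mathcal G\|\le\mu_0<1$, uniformly in $N$. The claim follows from $\|X_{k+1}\|\le\mu_0\|X_k\|+\gamma\sqrt\beta\,\|y\|$.

(ii) The iteration decouples into scalar images in an orthonormal eigenbasis of $(ER)(ER)^\top$. Components with a positive eigenvalue are bounded as in (i).

In a blind component, the gradient step replaces $x_i$ by $(1-\gamma)x_i+\gamma y_i$ at sampled pixels and leaves the others unchanged. Here $0<\gamma<2$, because $\beta\ge1$. Both this step and stochastic averaging preserve the bound

$$\|x\|_\infty\le\frac{\gamma\|y\|}{1-|1-\gamma|}.$$

Summing over the pixels gives the claim. ∎

### 6.5 Proof of Lemma 2

**The guide.** In a given band, each class is within distance $r$ of fewer than $m=(3r+1)^2$ other classes. Color the classes greedily with the values $1/m,2/m,\dots,1$, so that any two within distance $r$ receive different values. These values define the guide, which has at most $m^{L_s}$ distinct pixel vectors.

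As $\sigma_1,\sigma_2\to0$, the kernel of $\mathcal V$ tends to $h(i-j)$ for pixels in the same class and to $0$ otherwise. The kernel of $\mathcal W$ tends to $h(i-j)$ for pixels that share a class in every band and to $0$ otherwise.

The limiting operators $\mathcal V_0$ and $\mathcal W_0$ are self-adjoint, have spectrum in $[0,1]$, and fix $U$ pointwise. By (2), any two pixels of a class have weight at least some $g=g(r)>0$ in $\mathcal V_0$. Hence $I-\mathcal V_0\succeq gP_{U^\perp}$.

**The limiting iteration.** Put $\mathcal P=\mathcal V_0\mathcal W_0\mathcal G$. For $Z\in\mathbb H$, write $Z_1=\mathcal GZ$ and $Z_2=\mathcal W_0Z_1$. By (1) and the preceding properties,

$$\begin{aligned}
\|Z\|^2-\|\mathcal PZ\|^2&\ge\gamma(2-s)\|\mathcal MZ\|^2+\|Z_1-Z_2\|^2+g\operatorname{dist}(Z_2,U)^2\\
&\ge c\big(\|\mathcal MZ\|+\operatorname{dist}(Z,U)\big)^2 .
\end{aligned}$$

The second step uses $\|Z-Z_1\|\le\gamma\sqrt\beta\,\|\mathcal MZ\|$. Applying (6) to $P_UZ$ gives $|\psi(Z)|\le CT(\|\mathcal MZ\|+\operatorname{dist}(Z,U))$. We combine these estimates for $Z=\mathcal P^jX^*$ and sum over $j$:

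$$\sum_{j<k}|\psi(\mathcal P^jX^*)|^2\le CT^2\|X^*\|^2\le CT^4 .$$

If $k$ is at least a sufficiently large multiple of $T^2$, some $j<k$ has $|\psi(\mathcal P^jX^*)|\le T/2$. Since $X^*$ is a fixed point of the limiting iteration, its iterates from zero are $X_j^0=X^*-\mathcal P^jX^*$. For this $j$, we obtain $\|X_j^0\|\ge T/2$.

**Positive bandwidths.** Put $\sigma=\max\{\sigma_1,\sigma_2\}$. Each kernel entry differs from its limit by at most $Ce^{-c/\sigma^2}$. Each row has boundedly many nonzero entries, and $d_i,\nu\in[1,C]$. Therefore

$$\|\mathcal V\mathcal W-\mathcal V_0\mathcal W_0\|\le Ce^{-c/\sigma^2},$$

uniformly in $N$. Also, $\|\mathcal S(X_j^0)\|\le2\|X^*\|$. Nonexpansiveness now gives

$$\|X_j-X_j^0\|\le CkTe^{-c/\sigma^2}\qquad(j\le k).$$

This is at most $T/4$ when $\sigma\sqrt{\log k}$ is below a sufficiently small constant. ∎

### 6.6 Proof of Proposition 4

**The strips.** In one band, the squared distance between patches from columns $i$ and $j$ is $7\Delta(i,j)$, where

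$$\Delta(i,j)=\sum_{|t|\le3}(g_{i+t}-g_{j+t})^2$$

and indices are periodic. Consider $0<j-i\le5$.

If the columns from $i-3$ to $j+3$ cross the periodic boundary, where $g$ drops by $149$, then $\Delta(i,j)>6$. Otherwise, monotonicity gives $\Delta(i,j)\ge\Delta(l,l+1)$ for $i\le l<j$. Moreover, $\Delta(l,l+1)$ equals $7$ minus the number of zero increments with index in $[l-3,l+3]$.

Partition the columns into the strips $\{0,\dots,9\}$ and $\{4m+2,\dots,4m+5\}$ for $2\le m\le47$, and six singletons. The preceding count shows that $\Delta\le5$ for adjacent columns in the same strip. It also shows that $\Delta\ge6$ for columns in different strips at distance at most $5$. Let $U$ be the space of scalar images that are constant on each strip, including the singleton strips.

**The data.** HS column $m$, for $0\le m\le49$, sees image columns $4m-2,\dots,4m+2$. Let $f$ be the indicator of HS column $1$. Any $x\in U$ with $Ax=f$ must take the following values:

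- $1$ on columns $0,\dots,9$;
- $(-15)^{m-1}$ on columns $4m+2,\dots,4m+5$, for $2\le m\le47$;
- $(-15)^{47}$ on column $194$.

Such an image $x^*$ exists. Complete these values with $-11/4$ on column $-1$, with $-(-15)^{47}/6$ on column $196$, and with zero on the remaining columns.

Choose a unit blind vector $\xi$ and set $y=(f\xi^\top,0)$. All bands use the same matrices $V$ and $W$, so the fixed point has the form $\widehat X=x_0\xi^\top$.

**The weights.** Write

$$\mathcal E_V(x)=\langle(I-V)x,x\rangle=\tfrac12\sum_{u,v}V_{uv}(x_u-x_v)^2,$$

and define $\mathcal E_W$ similarly. Put $\delta=\exp(-7/(2\sigma_2^2))$. By (2), adjacent pixels of a strip have weight at least $c\delta^5$ in $V$, while $\mathcal E_V(x^*)\le C\delta^6$.

Next, let $u,v$ be pixels in different columns with $h(u-v)>0$. By the assumption on the centroids, we can order them so that $K_{vv}/K_{uu}\to0$ as $\sigma_1\to0$, where $K$ is the kernel of $W$. Since $d_u\ge K_{uu}$, $d_v\ge K_{uv}$ and $K_{uv}^2\le K_{uu}K_{vv}$,

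$$W_{uv}^2\le K_{uv}/K_{uu}\le\sqrt{K_{vv}/K_{uu}}\longrightarrow0 .$$

For each $\sigma_2$, we can therefore choose $\sigma_1$ so that $\mathcal E_W(x^*)\le\delta^6$.

**The fixed point.** Since $0\preceq I-V\preceq I$, expanding the square and applying Cauchy–Schwarz gives

$$\|Vx-x^*\|^2\le\|x-x^*\|^2-\tfrac12\mathcal E_V(x)+2\mathcal E_V(x^*).$$

The same holds for $W$. Put $x_1=x_0-\gamma A^\top(Ax_0-f)$ and $x_2=Wx_1$, so that $x_0=Vx_2$. Adding these two inequalities and (1) around this cycle yields

$$\gamma(2-s)\|Ax_0-f\|^2+\tfrac12\mathcal E_W(x_1)+\tfrac12\mathcal E_V(x_2)\le C\delta^6 .$$

Let $\sigma_2\to0$. Then $Ax_0\to f$ and $x_1-x_0\to0$, while $\|x_2-x_1\|^2\le\mathcal E_W(x_1)\to0$. Differences of $x_2$ between adjacent pixels of a strip are $O(\sqrt\delta)$. Hence $\operatorname{dist}(x_0,U)\to0$.

On $U$, the value in column $194$ is a linear function of $Ax$. It follows that $x_0\to(-15)^{47}$ on all $200$ pixels of that column. Since $\|y\|=\sqrt{50}$, we obtain

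$$\liminf_{\sigma_2\to0}\ \|\widehat X\|/\|y\|\ge2\cdot15^{47}.\qquad∎$$
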